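\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{claim}{\sc Claim}
\newtheorem{rem}{\sc Remark}
\newenvironment{proof}{\par{\sc Proof.}\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{remark}{\begin{rem}}{\hspace*{\fill}$\Diamond$\end{rem}}
\newcommand{\lea}{\stackrel{+}{<}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Batch}{\mathrm{Batch}}
\newcommand{\Sset}{S_{\mathrm{set}}}

\title{Rich Hypothesis Classes, Sufficient Statistics,\\
and the Limits of Ideal MDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of hypotheses needed for ideal minimum description length
induction is determined. Vit\'anyi and Li guarantee a sufficient statistic
for every data sample by giving each sample a hypothesis of its own. We show
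that for statistics that are sufficient up to a constant this device is
optimal: for all large $s$, every class of $s$ recursive hypotheses leaves
unexplained, up to a constant factor, as much universal probability as the
first $s$ singletons do. That probability tends to zero more slowly than every
recursive rate, and so does the tail of the complexity of the minimal
sufficient statistic. If the data need only be random for some hypothesis,
the decay is exponential in $s$. For all data of length $n$, randomness up to
$c$ bits takes about $n/c$ hypotheses, whereas sufficiency up to $c$ bits
obeys the trade-off $\log\binom{s+2^c}{s}\approx n$. Classes of polynomial
size exist exactly when $c\geq\log n-\log\log n-O(1)$. For constant $c$ the
size is exponential, and the exponents are characterized by a Kraft
inequality.

AMS Subject Classification: Primary 68Q30; Secondary 62B05, 05D05.

Keywords: MDL, Bayes's rule, Kolmogorov complexity, sufficient statistic,
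randomness deficiency, set-pair inequality
\end{abstract}

\section{Introduction}

A principle of induction can only select among the hypotheses it is offered.
Vit\'anyi and Li \cite{VL} related three such principles: ideal minimum
description length (MDL), Bayes's rule with the universal prior, and the
Kolmogorov minimal sufficient statistic. Their comparison assumes that the
hypothesis class is rich enough. We determine how far this assumption can be
weakened.

{\bf Rich hypothesis classes}
Two requirements on a class occur in \cite{VL}. To apply the Fundamental
Inequality to data $D$, the class must contain an {\em admissible}
hypothesis, one for which $D$ is random \cite[Section 2.5]{VL}. To have a
minimal sufficient statistic, it must contain a {\em sufficient} hypothesis,
one whose two-part code for $D$ is as short as the shortest program for $D$
\cite[Section 2.2]{VL}. Both requirements are understood up to an additive
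constant $c$, which we call the {\em slack}. Both are met by putting in the
class, for every $D$, the hypothesis $H_D$ that gives $D$ probability one. We
show that this is very wasteful for the first requirement, and is essentially
unavoidable for the second.

{\bf Almost all data}
Identify data samples with natural numbers and weigh them by the universal
distribution $\m(D)=2^{-K(D)}$. The class $H_0,\ldots,H_{s-1}$ fails on a set
of weight
\[
\tau(s)=\sum_{D\geq s}\m(D),
\]
which tends to zero more slowly than every recursive rate
(Appendix~\ref{app.A}). For admissibility, $s$ well-chosen hypotheses fail
only on weight $2^{-\Theta(cs)}$ (Theorem~\ref{theo.adm}). For sufficiency,
our main result says that {\em every} class of $s$ hypotheses fails on weight
$\Omega(\tau(s))$, however large the constant $c$ is
(Theorem~\ref{theo.main}). The same lower bound holds if we allow all
hypotheses of complexity at most $s$.

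{\bf Data of fixed length}
Suppose that every $D\in\{0,1\}^n$ must be served. Admissibility takes
between $\lfloor n/(c+O(\log c))\rfloor$ and $\lceil n/c\rceil$ hypotheses.
Let $S(n,c)$ be the number that sufficiency takes. Theorem~\ref{theo.binom}
bounds it from both sides by a binomial coefficient, with these consequences:
\begin{itemize}
\item for large constant $c$ we have $\log S(n,c)=n2^{-c+O(\log c)}$, and
the term $O(\log c)$ cannot be replaced by $O(1)$;
\item $S(n,c)$ is polynomial in $n$ iff $c\geq\log n-\log\log n-O(1)$;
\item if $\log n\ll c\ll n$, then $S(n,c)\sim n/c$, while
$\Theta((n/c)^2)$ hypotheses are needed if they must be finite sets.
\end{itemize}

{\bf Comparison with Related Work}
Most of algorithmic statistics has been developed with slack $O(\log n)$; see
the survey \cite{VS}. At that precision, the $O(n^2)$ standard models of
G\'acs, Tromp, and Vit\'anyi \cite{GTV} contain a near-optimal model for
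every $n$-bit string at every complexity level, as shown by Vereshchagin and
Vit\'anyi \cite{VV}. At the same precision, the $n$-bit strings that have no
good model of complexity $j+O(\log n)$ have universal probability
$O(2^{-j})$; see \cite[Proposition 5]{VS} and the observation of Bauwens
after it. We find the optimal size of such a family and the least slack at
which a polynomial family exists. We also show that at constant slack no
recursive tail bound holds.

The closest work at constant slack is due to Bauwens and his co-authors. A
minimal sufficient statistic can contain much information that is not halting
information \cite{Ba}. For every $c$ there are infinitely many strings whose
sophistication exceeds their busy beaver depth by a constant fraction of
their length (a result of Bauwens, stated in \cite[Theorem 5]{ABST}), and a
small change of $c$ can change sophistication by a linear amount
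\cite[Theorem 2]{ABST}. Those results exhibit individual strings with complex
statistics. Here we determine the total probability of such strings and the
number of hypotheses required, whatever their complexity.

Several tools are borrowed. Forming models from segments of an enumeration
goes back to \cite{GTV,VV}. Our choice of segments is the binomial transform
of Bentley and Saxe \cite{BS} for dynamic data structures. The matching lower
bound rests on the skew form of Bollob\'as's set-pair inequality
\cite{Fr,Ka}. Hyperplanes over a finite field are a classical source of
multiply intersecting families \cite{FF}. The recursion in the proof of
Theorem~\ref{theo.main}, in which the useful call is one that never returns
although all its subcalls do, follows the pattern of Nies's golden run
\cite{Ni}.

\section{Hypothesis Classes for Almost All Data}

Notation and the standard facts that we use are in Appendix~\ref{app.A}.
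As in \cite[Appendix B]{VL}, probabilities may sum to less than one. This
only strengthens the lower bounds. All our upper bounds use rational
distributions with finite support and total probability one.

\begin{definition}\rm
A {\em hypothesis} $H$ is an index of a Turing machine computing a recursive
function $\Pr(\cdot|H):{\cal N}\rightarrow[0,1]$ with
$\sum_D\Pr(D|H)\leq1$. Let $c$ be a natural number. We call $H$
{\em $c$-admissible} for $D$ if
\[
-\log\Pr(D|H)\leq K(D|H)+c,
\]
and {\em $c$-sufficient} for $D$ if
\[
K(H)-\log\Pr(D|H)\leq K(D)+c .
\]
\end{definition}

Rational distributions with finite support are represented by standard
indices, and a finite set stands for the uniform distribution on it. There is
a constant $c_0$ such that $H_D$ is $c_0$-sufficient for $D$, for all $D$.

The prior is $\m$ throughout, so the condition in \cite{VL} that $H$ be
random for the prior is automatic. A $c$-sufficient hypothesis of least
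complexity is the generalized Kolmogorov minimal sufficient statistic of
\cite{VL}. Since
\[
K(D)\lea K(H)+K(D|H)\lea K(H)-\log\Pr(D|H),
\]
a hypothesis is sufficient with constant slack precisely when it is
admissible and attains the ideal MDL optimum $K(D)$, both with constant
slack.

\subsection{Admissible Hypotheses}

\begin{theorem}\label{theo.adm}
Let $c\geq2$ and $n,s\geq1$.

{\rm (i)} The least size of a class that contains a $c$-admissible hypothesis
for every $D\in\{0,1\}^n$ lies between $\lfloor n/(c+O(\log c))\rfloor$ and
$\lceil n/c\rceil$. The upper bound holds for finite sets.

{\rm (ii)} For some class of at most $s$ hypotheses, the data that have no
$c$-admissible hypothesis in the class have $\m$-weight at most
$2^{-(c-1)s}$. For every such class they have weight at least
$2^{-(c+O(\log c))s}$.
\end{theorem}

\begin{proof}
{\em Upper bounds.} If $H$ is not $c$-admissible for $D$, then
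$\Pr(D|H)<2^{-c}2^{-K(D|H)}$. By Kraft's inequality, these $D$ have total
$\Pr(\cdot|H)$-probability less than $2^{-c}$.

For (i), let $A_0=\{0,1\}^n$, and let $A_{i+1}$ consist of the elements of
$A_i$ for which $A_i$ is not $c$-admissible. As long as $A_i$ is nonempty,
$d(A_{i+1})<2^{-c}d(A_i)$. Hence at most $\lceil n/c\rceil$ of the sets are
nonempty, and they form the required class.

For (ii), let $X$ be the set of data not yet served, initially ${\cal N}$.
Choose a finite $F\subseteq X$ with $\m(X-F)\leq2^{-c}\m(X)$, and add to the
class the distribution on $F$ proportional to $\m$. The weight still unserved
is at most $2^{1-c}\m(X)$. Do this $s$ times, or until $X$ is empty.

{\em Lower bounds.} Let $q=2^b$, with $b$ chosen below. For $D$ of length
$n\geq b$, read its first $b\lfloor n/b\rfloor$ bits as a vector
$\xi(D)\in\mathbb{F}_q^{\lfloor n/b\rfloor}$. For $y$ in the same space put
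\[
R(n,y)=\{D\in\{0,1\}^n:\ \xi(D)\neq0,\ y\cdot\xi(D)=0\}.
\]
Each $D$ belongs to $R(n,y)$ for at most a fraction $1/q$ of the $y$'s.
Given $H$ and $b$, we can therefore find effectively, for each $n\geq b$, a
vector $y_n$ such that
\[
\Pr(R(n,y_n)|H)<2^{-b}\bigl(\Pr(\{0,1\}^n|H)+2^{-n}\bigr).
\]
The union $R_H$ of the sets $R(n,y_n)$ has probability at most $2^{1-b}$.
Applying (\ref{eq.coding}) to $2^{b-1}\Pr(\cdot|H)$ restricted to $R_H$ gives
\[
K(D|H)\lea-\log\Pr(D|H)-b+K(b)\qquad(D\in R_H).
\]
Thus, for a suitable $b=c+O(\log c)$, no hypothesis $H$ is $c$-admissible for
any element of $R_H$.

If $s<\lfloor n/b\rfloor$, then $s$ homogeneous linear equations in
$\lfloor n/b\rfloor$ unknowns have at least $q-1$ nonzero solutions. So any
$s$ of the sets $R_H$ have at least $q-1$ common elements of length $n$. This
proves (i). For (ii) take $n=(s+1)b$. The common elements then weigh at least
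$(q-1)2^{-n-O(\log n)}\geq2^{-(c+O(\log c))s}$.
\end{proof}

\subsection{Sufficient Hypotheses}

\begin{theorem}[Optimality of Singletons]\label{theo.main}
For every $c$ there is a $\gamma>0$ such that the following hold for all
large enough $s$.

{\rm (i)} The data that have no $c$-sufficient hypothesis of complexity at
most $s$ have $\m$-weight at least $\gamma\tau(s)$.

{\rm (ii)} For every class of at most $s$ hypotheses, the data that have no
$c$-sufficient hypothesis in the class have $\m$-weight at least
$\gamma\tau(s)$.

If $c\geq c_0$, then the weight in {\rm (i)} is at most $\tau(s)$, and so is
the weight in {\rm (ii)} for the class $H_0,\ldots,H_{s-1}$.
\end{theorem}

The idea of the proof is as follows. For every $t$ we keep on offer a batch
of data that hypotheses of complexity at most $t$ have not explained. When
they explain it, we replace it. If this happens too often, the discarded
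batches are pooled into a new batch, which is offered to still simpler
hypotheses. The same data are then explained over and over by different
hypotheses, and Kraft's inequality limits how often that can happen.

\begin{proof}
The last assertion is immediate, since $K(H_D)=O(\log s)$ for $D<s$.

Part (ii) follows from (i). A hypothesis $H$ is $c$-sufficient only for those
$D$ with $\m(D)\leq2^{c-K(H)}\Pr(D|H)$. So the members of the class with
$K(H)>s$ together serve weight at most $s2^{c-s}$. This is $o(\tau(s))$, and
it suffices to halve $\gamma$. We now prove (i).

{\bf Preliminaries}
Let $\sigma_t=\sum_{D<t}2^{-K_t(D)}$, where $K_t$ is the upper approximation
to $K$ after $t$ steps. The numbers
$\Delta_t=(\sigma_{t+1}-\sigma_t+2^{-t-1})/2$ form a recursive sequence of
positive rationals, and
\begin{equation}\label{eq.delta}
\sum_{t\geq0}\Delta_t\leq1,\qquad\sum_{t\geq s}\Delta_t\geq\tau(s)/2 .
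\end{equation}

Call a program $p$ {\em valid} if $U(p)$ is a hypothesis $H$, and in that
case put $v_p(D)=2^{-l(p)}\Pr(D|H)$. We extend this to a function that is
enumerable uniformly in all $p$. If $U(p)$ diverges, then $v_p=0$. Otherwise
we enumerate the lower bounds on probabilities that the machine $U(p)$
supplies, ignore every increase that would make their sum exceed 1, and
multiply by $2^{-l(p)}$. Thus
\begin{equation}\label{eq.kraft}
\sum_p\sum_Dv_p(D)\leq1 .
\end{equation}
For valid $p$ the machine supplies upper bounds as well, so a true inequality
$v_p(D)<\theta$ with rational $\theta$ is eventually confirmed.

The construction has one integer parameter $b$; put $L=2^b$. It selects
certain numbers $D$, called {\em items}, and gives each a positive rational
weight $a(D)$ once and for all. A program $p$ {\em pays for} an item $D$ if
$v_p(D)>a(D)/L$. This relation is recursively enumerable. For a set $B$ of
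items put
\[
\mathrm{cost}_u(B)=\sum_{D\in B}a(D)\cdot
d(\{p:\ l(p)>u,\ p\mbox{ pays for }D\}).
\]
By (\ref{eq.kraft}), every $B$ and $u$ satisfy
\begin{equation}\label{eq.cost}
\mathrm{cost}_u(B)\leq L .
\end{equation}

{\bf The procedure}
We define $\Batch(k,w,u,G)$ by recursion on the {\em level} $k$. Here $w>0$
is rational, $u$ is a natural number, and $G$ is a set of programs of length
at most $u$. If the call returns, it returns a finite set of items.

{\em Level $0$.} Every such call receives its own infinite recursive set of
numbers, disjoint from those of all other calls. It searches this set for a
$D$ such that $v_p(D)<w/L$ is confirmed for all $p\in G$. If it finds one, it
sets $a(D):=w$ and returns $\{D\}$.

{\em Level $k\geq1$.} The call keeps a {\em pool} $B$ of items, initially
empty. It starts one {\em thread} for every set $G'\supseteq G$ of programs
of length at most $u$. All threads in the construction are interleaved
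fairly, and they receive distinct serial numbers $i\geq1$. The thread with
number $i$ and set $G'$ has a {\em slot} for every $t>u$, initially empty,
with target weight
\[
w_t=\min\{2^{-i-2}\Delta_t,\ w/2\}.
\]
It works in rounds $r=1,2,\ldots$. In round $r$ it executes the following two
steps for each of $t=u+1,\ldots,u+r$ in turn.
\begin{description}
\item[Step 1] If slot $t$ is empty, call $\Batch(k-1,w_t,t,G')$, wait for the
result, and put it in the slot.
\item[Step 2] Enumerate the payments for the items in slot $t$ for $r$ steps.
If items making up at least half of the weight in the slot are seen to be
paid for by programs with $u<l(p)\leq t$, then move the whole content of the
slot to $B$.
\end{description}
As soon as $a(B)\geq w$, the call stops all its threads and their descendants
and returns $B$.

The construction consists of the single top call
$\Batch(9L,\frac14,0,\emptyset)$.

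\begin{claim}\label{cl.return}
If $\Batch(k,w,u,G)$ returns $B$, then $w\leq a(B)\leq2w$ and
$\mathrm{cost}_u(B)\geq k\,a(B)/2$.
\end{claim}
\begin{proof}
Use induction on $k$; the case $k=0$ is clear. Let $B'$ be a set that is
moved from slot $t$ to the pool. It weighs at most $2w_t\leq w$, which gives
the bounds on $a(B)$. By induction, $\mathrm{cost}_t(B')\geq(k-1)a(B')/2$. The
programs found in Step 2 are not counted in $\mathrm{cost}_t$, and they
contribute at least $a(B')/2$ to $\mathrm{cost}_u$. Hence
$\mathrm{cost}_u(B')\geq k\,a(B')/2$. The pool is a disjoint union of such
sets.
\end{proof}

\begin{claim}\label{cl.weight}
The total weight of all items is at most $1$.
\end{claim}
\begin{proof}
At every moment, each item is in the top pool, or in a slot, or in the pool
of an unfinished (possibly stopped) call that was made to fill a slot. Charge
the items of the last two kinds to that slot. A slot has either a content or
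at most one unfinished call. So slot $t$ of thread $i$ is charged at most
$2w_t\leq2^{-i-1}\Delta_t$. By (\ref{eq.delta}), these charges sum to at most
$1/2$. The top pool weighs at most $1/2$.
\end{proof}

By Claim~\ref{cl.weight} and (\ref{eq.coding}), all items satisfy
$\m(D)\geq2^{-K(b)-O(1)}a(D)$, with a constant independent of $b$. Fix $b$ so
large that this gives
\begin{equation}\label{eq.choice}
\m(D)>2^ca(D)/L .
\end{equation}
Then, if $H$ is $c$-sufficient for an item $D$, a shortest program for $H$ is
valid and pays for $D$.

{\bf A thread that runs forever}
Say that a call is {\em sound} if all programs in its set $G$ are valid. A
sound call of level $0$ returns unless it is stopped, because
$v_p(D)\rightarrow0$ as $D\rightarrow\infty$ for each $p$. A sound call of
positive level has a {\em true thread}, whose $G'$ is the set of all valid
programs of length at most $u$. The calls made by the true thread are sound.

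The top call is sound. It never returns, since by Claim~\ref{cl.return} its
result would cost at least $9L/8$, contradicting (\ref{eq.cost}). If its true
thread makes a call that never returns, pass to that call, and repeat. None
of the calls so reached is ever stopped, and their levels decrease. We arrive
at a sound call $\Batch(k,w,u,G)$ with $k\geq1$ that never returns, although
all calls made by its true thread do. Let $i$ be the serial number of this
thread.

Consider one of its slots $t>u$. Each move out of this slot adds at least
$w_t$ to a pool whose weight stays below $w$. So from some round on the slot
holds a fixed set $B_t$, with $a(B_t)\geq w_t$. Since $B_t$ is never moved,
there is a subset $X_t\subseteq B_t$ with $a(X_t)\geq w_t/2$ in which no item
is paid for by a program with $u<l(p)\leq t$. Furthermore, every item of
$B_t$ was created by a level $0$ call whose set of programs includes $G'$.
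Therefore no valid program of length at most $u$ pays for it. It follows that
no element of $X_t$ has a $c$-sufficient hypothesis of complexity at most
$t$.

The sets $X_t$ are disjoint, and $w_t=2^{-i-2}\Delta_t$ for all large $t$. By
(\ref{eq.delta}) and (\ref{eq.choice}), for all large $s$,
\[
\m\Bigl(\bigcup_{t\geq s}X_t\Bigr)\geq
2^{c-b}\sum_{t\geq s}2^{-i-3}\Delta_t\geq2^{c-b-i-4}\,\tau(s).
\]
This proves (i).
\end{proof}

\begin{corollary}
Consider Bayes's rule with prior $\m$ on a class containing all the $H_D$.
Suppose that for each $D$ we select a hypothesis whose posterior probability
is within a fixed factor of the maximum. Then the data for which the selected
hypothesis has complexity greater than $s$ have $\m$-weight
$\Omega(\tau(s))$.
\end{corollary}

Indeed, comparison with $H_D$ shows that the selected hypothesis is
sufficient for $D$ with constant slack.

\begin{remark}[Growing Slack]\rm
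The theorem depends on $c$ being constant, as the usual segmentation argument
\cite{GTV,ABST} shows. Given $r$, cut the enumeration of the halting programs
into consecutive blocks, closing a block as soon as its weight
$w=\sum2^{-l(p)}$ reaches $2^{-r}$. The normalized output distribution of a
closed block has complexity $\lea-\log w+K(r)$. So it is
$(K(r)+O(1))$-sufficient for every $D$ that has a shortest program in the
block. There are at most $2^r$ closed blocks, and the remaining programs
weigh at most $2^{-r}$. Thus, with slack $O(\log\log s)$, there are $s$
hypotheses that fail only on weight $O(1/s)$.
\end{remark}

\section{Hypothesis Classes for Data of Fixed Length}

We now take $D\in\{0,1\}^n$ and condition on $n$, as in
\cite[Section 2.1]{VL}. A {\em table} is a rational probability distribution
on $\{0,1\}^n$, given as an explicit list.

\begin{definition}\rm
In this section a table $H$ is called {\em $c$-sufficient} for $D$ if
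\[
K(H|n)-\log\Pr(D|H)\leq K(D|n)+c .
\]
Let $S(n,c)$ be the least size of a class of tables that contains a
$c$-sufficient table for every $D\in\{0,1\}^n$, or $\infty$ if there is no
such class. Define $\Sset(n,c)$ likewise for uniform distributions on subsets
of $\{0,1\}^n$.
\end{definition}

Restricting to tables changes the slack by at most a constant. Namely, from
$n$ and an arbitrary hypothesis $H$ we can compute positive rationals between
$\Pr(D|H)$ and $\Pr(D|H)+2^{-n}$. After normalization they form a table that
is at least $\Pr(\cdot|H)/2$ on $\{0,1\}^n$.

\subsection{The Binomial Trade-off}

\begin{theorem}\label{theo.binom}
There is a constant $C$ such that the following hold for all large $n$, all
$c\geq0$, and all integers $s,L\geq1$.

{\rm (i)} If $\binom{s+L}{s}>2^n$ and $c\geq\log L+K(L|n)+C$, then
$S(n,c)\leq s$. Moreover, the class can be chosen so that for every table $H$
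it contains a table $H'$ with $K(H'|n)\leq K(H|n)+c$ and
\[
K(H'|n)-\log\Pr(D|H')\leq K(H|n)-\log\Pr(D|H)+c\quad\mbox{for all }D .
\]

{\rm (ii)} If $S(n,c)\leq s$, then
$\binom{s+2^{c+C}}{s}\geq2^{n-c}/n^5$.
\end{theorem}

The class in (i) matches the best two-part code at every complexity level.
Like the family of standard models, it is chosen noneffectively. The lower
bound (ii) applies to all classes, effective or not, and asks only for some
sufficient statistic. We derive it from a lemma that treats several slacks at
once.

\begin{lemma}\label{lem.key}
There are constants $C_0,C_1$ with the following property. Consider a list
$k,(c_1,s_1),\ldots,(c_r,s_r)$ of natural numbers, with distinct $c_i$ and
with $r,s_i\geq1$, and let $\kappa$ be its complexity given $n$. Assume
\[
\kappa+C_1\leq k\leq n-\kappa-C_1-\max_ic_i .
\]
Assume that for each $i$ some class of at most $s_i$ tables contains a
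$c_i$-sufficient table for every string in the {\em shell}
\[
\{D\in\{0,1\}^n:\ k-1\leq K(D|n)\leq k+C_0\}.
\]
Then there are natural numbers $L_1,\ldots,L_r$ such that
\[
\sum_i2^{-c_i}L_i\leq2^{C_1}\qquad\mbox{and}\qquad
\binom{s_i+L_i}{s_i}\geq\frac{2^{k-\kappa-C_1}}{r}\quad\mbox{for all }i .
\]
\end{lemma}

\begin{proof}
We consider programs $p$ for which $U(p,n)$ is a table $H$, and now write
$v_p(D)=2^{-l(p)}\Pr(D|H)$. Kraft's inequality and (\ref{eq.coding}) give
\begin{equation}\label{eq.mix}
\sum_{p,D}v_p(D)\leq1,\qquad\sum_pv_p(D)=O(2^{-K(D|n)}).
\end{equation}

Treat $C_0$ for the moment as a parameter. For every $z$ with $l(z)\leq n$
such that $U(z,n)$ is a list of the stated form, we run a process on the set
$R_z$ of $n$-bit strings beginning with $z$. These sets are disjoint, because
$U$ is a prefix machine. Put $W_z=\sum_{D\in R_z}2^{-K(D|n)}$ and
$\theta_i=2^{-k-C_0-c_i}$, and say that $p$ {\em $i$-covers} $D$ if
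$v_p(D)\geq\theta_i$. The process chooses strings $D_1,D_2,\ldots$, the
$t$th one as follows.
\begin{description}
\item[Step 1] Wait until the lower approximation to $W_z$ shows that
$t\leq2^kW_z$.
\item[Step 2] For each $i$, search for a set $G_{i,t}$ of at most $s_i$
programs that have halted with tables, such that each of
$D_1,\ldots,D_{t-1}$ is either $i$-covered by a member of $G_{i,t}$ or is
found to have complexity less than $k-1$ given $n$.
\item[Step 3] Let $D_t$ be the first string in $R_z$ that has not been chosen
before and, for every $i$, is not $i$-covered by any member of $G_{i,t}$.
Stop if there is none.
\end{description}
Give each chosen string the weight $2^{-k}$, with the $k$ of its process. The
total weight is at most $\sum_zW_z\leq1$. By (\ref{eq.coding}), every chosen
string satisfies $K(D_t|n)\leq k+K(C_0)+O(1)$, with a constant independent of
$C_0$. Fix $C_0$ so large that this is at most $k+C_0$. We take $C_1$
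sufficiently large compared to $C_0$.

Now let $z$ be a shortest program for the list in the lemma. Step 2 always
succeeds, since shortest programs for the members of the assumed classes
qualify. Step 3 also succeeds: by (\ref{eq.mix}) it excludes at most
$2^k+\sum_i1/\theta_i<2^{n-\kappa}=d(R_z)$ strings. Hence the process chooses
$\lfloor y\rfloor$ strings, where $y=2^kW_z$.

Since $K(D|n)\lea n$, we have $y\geq2^{k-\kappa-O(1)}\geq4$. At most $y/4$
elements of $R_z$ have $K(D|n)\leq k-2$. Let $T$ be the set of indices $t$
for which $D_t$ is in the shell. Then
\[
d(T)\geq y-1-y/4\geq y/2\geq2^{k-\kappa-C_1}.
\]

Let $F_{i,t}$ be the set of all programs that $i$-cover $D_t$; it is finite
by (\ref{eq.mix}). By Steps 3 and 2 respectively, for indices in $T$,
\[
F_{i,t}\cap G_{i,t}=\emptyset,\qquad
F_{i,t}\cap G_{i,t'}\neq\emptyset\quad(t<t').
\]
By the set-pair inequality, Lemma~\ref{lem.pairs}, for every $L$ at most
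$\binom{s_i+L}{s_i}$ indices $t\in T$ have $d(F_{i,t})\leq L$. Consequently,
for each $i$, fewer than $d(T)/r$ indices $t\in T$ satisfy
\[
\binom{s_i+d(F_{i,t})}{s_i}<\frac{d(T)}{r}.
\]
Choose $t\in T$ that satisfies this for no $i$, and put $L_i=d(F_{i,t})$.
This gives the binomial inequalities. Finally, the $\theta_i$ are distinct
powers of two, so by (\ref{eq.mix})
\[
\sum_iL_i\theta_i=\sum_p\ \sum_{i:\,\theta_i\leq v_p(D_t)}\theta_i
\leq2\sum_pv_p(D_t)=O(2^{-k}).
\]
Multiplying by $2^{k+C_0}$ gives $\sum_i2^{-c_i}L_i\leq2^{C_1}$.
\end{proof}

\begin{proof}
(Of Theorem~\ref{theo.binom}.)
(i) We may assume that $s$ is the least number with $\binom{s+L}{s}>2^n$, so
that it is computable from $n$ and $L$. Enumerate the programs
$p_1,\ldots,p_N$ of length at most $n$ that output tables given $n$. They are
prefix-free, so $N\leq2^n$. Take the family of intervals from
Lemma~\ref{lem.int}. For each interval $I\subseteq\{1,\ldots,N\}$ in the
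family, define a table $H_I$ by
\[
w_I=\sum_{t\in I}2^{-l(p_t)},\qquad
\Pr(D|H_I)=\frac1{w_I}\sum_{t\in I}v_{p_t}(D).
\]
The pairs $(H_I,w_I)$ can be enumerated from $n$ and $L$. Each $t$ lies in at
most $L$ intervals, so $\sum_Iw_I\leq L$. By (\ref{eq.coding}),
\[
K(H_I|n)\leq-\log w_I+\delta,\qquad\delta=\log L+K(L|n)+O(1).
\]
Hence for $t\in I$ and all $D$,
\[
K(H_I|n)\leq l(p_t)+\delta,\qquad
K(H_I|n)-\log\Pr(D|H_I)\leq-\log v_{p_t}(D)+\delta .
\]
Our class consists of the tables $H_I$ for at most $s$ intervals that
partition $\{1,\ldots,N\}$. If $K(H|n)\leq n$, apply the last display to a
shortest program for $H$. If $K(H|n)>n$, apply it to a shortest program for
the uniform table, which has complexity $O(1)$ and two-part code length
$n+O(1)$. This proves the second assertion of (i), with $\delta+O(1)$ in
place of $c$. Taking $H=H_D$ gives the first.

(ii) Take $C\geq C_1$, and suppose that the inequality fails. Then
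$c\leq n-5\log n$, and the inequality also fails with $C_1$ in place of $C$.
Increase $s$ to the largest value for which the latter inequality fails; we
still have $S(n,c)\leq s$. Put $k=n-c-\lceil2\log n\rceil$. The list
$k,(c,s)$ is computable from $n$ and $c$, so $\kappa\lea\log n$. For large
$n$, Lemma~\ref{lem.key} applies and yields
\[
\binom{s+2^{c+C_1}}{s}\geq2^{k-\kappa-C_1}\geq2^{n-c}/n^5,
\]
a contradiction.
\end{proof}

To evaluate the theorem we use
\begin{equation}\label{eq.binom}
(1+s/L)^L\leq\binom{s+L}{s}\leq(s+1)^L,
\end{equation}
and the same inequalities with $s$ and $L$ interchanged.

\begin{corollary}\label{cor.regimes}
Let $c=c(n)$ and $n\rightarrow\infty$.

{\rm (i)} $S(n,c)\leq n^{O(1)}$ iff $c\geq\log n-\log\log n-O(1)$.

{\rm (ii)} If $c/\log n\rightarrow\infty$ and $c/n\rightarrow0$, then
$S(n,c)=(1+o(1))\,n/c$.
\end{corollary}

\begin{proof}
(i) Theorem~\ref{theo.binom}(ii) and (\ref{eq.binom}) give
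\begin{equation}\label{eq.low}
2^{c+C}\log(S(n,c)+1)\geq n-c-5\log n,
\end{equation}
which proves necessity. Conversely, for a fixed integer $a\geq2$ take
$L=\lceil n/(2^a\log n)\rceil$ and $s=Ln^{2^a}$. Then $\binom{s+L}{s}>2^n$,
and the slack required by Theorem~\ref{theo.binom}(i) is
$\log n-\log\log n-a+O(\log a)$. Here $a$ can be arbitrarily large.

(ii) The lower bound follows from
$S(n,c)\log(2^{c+C}+1)\geq n-c-5\log n$. For the upper bound take
$L=2^{\lfloor c-2\log n\rfloor}$ and $s=\lfloor n/\log(L/n)\rfloor+1\leq n$.
Then $K(L|n)\lea\log n$ and $\binom{s+L}{s}\geq(L/n)^s>2^n$.
\end{proof}

\subsection{Constant Slack and a Kraft Inequality}

Part (i) of Theorem~\ref{theo.binom} has a term $K(L|n)$ that is absent from
part (ii). This term cannot be dropped. The reason is that the classes for
different slacks all draw their prior probability from the one distribution
$\m$. Define
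\[
e(c)=\limsup_{n\rightarrow\infty}\frac{\log S(n,c)}{n}.
\]
By (\ref{eq.low}), even the lower limit is at least $2^{-c-C}$.

\begin{theorem}\label{theo.kraft}
{\rm (i)} $\sum_c2^{-c}/e(c)<\infty$, where $1/\infty=0$.

{\rm (ii)} Let $f$ be a recursive sequence of positive rationals. There is a
constant $a$ with $e(c+a)\leq f(c)$ for all $c$ iff
$\sum_c2^{-c}/f(c)<\infty$.
\end{theorem}

\begin{proof}
(i) Take distinct $c_1,\ldots,c_r$ with $e(c_i)<\infty$, and rationals $f_i$
with $e(c_i)<f_i<2e(c_i)$. Put $s_i=2^{\lceil f_in\rceil}$ and
$k=\lfloor n/2\rfloor$. The complexity of this list given $n$ is bounded in
$n$, and for large $n$ we have $S(n,c_i)\leq s_i$. Lemma~\ref{lem.key} and
(\ref{eq.binom}) give $L_i\log(s_i+1)\geq n/2-O(1)$. So
$L_i\geq1/(3f_i)\geq1/(6e(c_i))$ for large $n$. Hence
$\sum_i2^{-c_i}/e(c_i)\leq6\cdot2^{C_1}$, whichever $c_1,\ldots,c_r$ were
chosen.

(ii) Necessity follows from (i). Conversely, put $L_c=\lceil1/f(c)\rceil$.
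The recursive series $\sum_c2^{-c}L_c$ converges, so by (\ref{eq.coding})
\[
K(L_c|n)\lea K(c)\lea c-\log L_c .
\]
Theorem~\ref{theo.binom}(i) with $s=\lceil L_c2^{n/L_c}\rceil$ now gives
$e(c+a)\leq1/L_c\leq f(c)$ for a constant $a$.
\end{proof}

For example, $e(c)=O(2^{-c}c\log^2c)$, while $e(c)\geq2^{-c}c\log c$ for
infinitely many $c$.

\subsection{Finite Sets}

In Kolmogorov's original setting the hypotheses are finite sets. A single
distribution can be sufficient for data of many different complexities, but a
single set cannot. For large slack this squares the size of the class.

\begin{theorem}\label{theo.sets}
Corollary~\ref{cor.regimes}{\rm (i)} and Theorem~\ref{theo.kraft} hold with
$\Sset$ in place of $S$. For large $n$ and $4\log n\leq c\leq n/10$,
\[
\Sset(n,c)=\Theta\bigl((n/c)^2\bigr).
\]
\end{theorem}

\begin{proof}
{\em Upper bounds.} Let $h,L\geq1$, and let $s$ be least with
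$\binom{s+L}{s}>2^n$. Consider the programs of length at most $n$ that output
an $n$-bit string given $n$. Divide them into $\lceil n/h\rceil$ groups,
where group $g$ has $(g-1)h<l(p)\leq gh$. Apply Lemma~\ref{lem.int} to the
enumeration of each group. For each completed interval $I$ in group $g$, let
$A_I$ be its set of outputs and let $w_I=d(I)2^{-gh}$. These weights sum to
at most $L$ over all groups and intervals. So (\ref{eq.coding}) gives
\[
K(A_I|n)+\log d(A_I)\lea gh+\log L+K(L,h|n).
\]
Take at most $s$ intervals partitioning each group, and add $\{0,1\}^n$ for
the strings with $K(D|n)>n$. We obtain
\[
\Sset\bigl(n,\ h+\log L+K(L,h|n)+O(1)\bigr)\leq1+s\lceil n/h\rceil .
\]
With $h=1$ this is the size bound of Theorem~\ref{theo.binom}(i) up to a
factor $O(n)$. Since also $\Sset\geq S$, the first assertion follows. For the
second, take $h=\lfloor c/4\rfloor$ and $L=2^{\lfloor c/2\rfloor}$. The slack
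in the display is then at most $c$. Moreover $L/n\geq2^{c/5}$, so
$s\leq5n/c+1$.

{\em Lower bound.} Fix a class of sets that contains a $c$-sufficient set for
every $D$, and let $n/4\leq k\leq n/2$. Let $s$ be the number of its members
that are $c$-sufficient for some string in the shell at $k$, or $1$ if there
are none. If $s\leq n$, then Lemma~\ref{lem.key} applies to the list
$k,(c,s)$ with $\kappa=O(\log n)$. It gives
$s(c+C_1+1)\geq n/4-O(\log n)$. So in all cases $s\geq n/(5c)\geq2$.

Every set $A$ counted by $s$ contains a string of the shell and is
$c$-sufficient for it. Therefore
\[
k\lea K(A|n)+\log d(A)\lea k+c .
\]
Hence values of $k$ that are at least $2c$ apart count disjoint parts of the
class. There are $\Omega(n/c)$ such values.
\end{proof}

\section{Conclusion}

The two conditions that connect ideal MDL to Bayes's rule and to sufficient
statistics make very different demands on a hypothesis class. Admissibility
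takes about $n/c$ hypotheses for all data of length $n$, and logarithmically
many in $1/\epsilon$ for all data outside a set of universal probability
$\epsilon$. Sufficiency with constant slack takes exponentially many in the
first case. In the second case the number has no recursive bound, and no
class improves on the singletons by more than a constant factor in
$\epsilon$. Our proof does not determine how that factor depends on the
slack.

\appendix
\section{Appendix: Kolmogorov Complexity}\label{app.A}

For the following facts see \cite{LV}. Binary strings are identified with the
natural numbers ${\cal N}$. We write $l(x)$ for the length of a string and
$d(A)$ for the cardinality of a set. Logarithms are binary, and $\lea$ means
inequality up to an additive constant. We fix an optimal universal prefix
machine $U$ and put $K(x|y)=\min\{l(p):U(p,y)=x\}$. An empty condition is
omitted. Kraft's inequality says that $\sum2^{-l(p)}\leq1$, where the sum is
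over the programs that halt with a given condition. We have
$K(x)\lea l(x)+2\log(l(x)+1)$ and $K(x|l(x))\lea l(x)$.

A real function is {\em enumerable} if it can be effectively approximated
from below, and {\em recursive} if it can be computed to every precision. We
use the Coding Theorem in the following form. If $a(x|y,z)\geq0$ is
enumerable, then for all $y,z$ with $\sum_xa(x|y,z)\leq1$ and all $x$,
\begin{equation}\label{eq.coding}
K(x|y)\lea-\log a(x|y,z)+K(z|y).
\end{equation}
The constant depends only on the algorithm that enumerates $a$.

Let $g:{\cal N}\rightarrow(0,1]$ be recursive and nonincreasing with limit
$0$. Applying (\ref{eq.coding}) to $a(x)=\sqrt{g(x)}-\sqrt{g(x+1)}$ gives
$\tau(s)=\Omega(\sqrt{g(s)})$. Hence $\tau(s)/g(s)\rightarrow\infty$. In this
sense $\tau$ tends to zero more slowly than every recursive rate.

\section{Appendix: Intervals and Set Pairs}

The first lemma is the binomial transform of \cite{BS}, in the form we need.

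\begin{lemma}\label{lem.int}
Given $s,L\geq0$, put $M=\binom{s+L}{s}-1$. One can compute a family of
intervals in $\{1,\ldots,M\}$ such that every point lies in at most $L$ of
them, and every initial segment is a disjoint union of at most $s$ of them.
\end{lemma}

\begin{proof}
If $s=0$ or $L=0$, take the empty family. Otherwise let
$M'=\binom{s+L-1}{s}$. Use the family for $(s,L-1)$ on $\{1,\ldots,M'-1\}$,
add the interval $\{1,\ldots,M'\}$, and use a translate of the family for
$(s-1,L)$ on the remaining $\binom{s+L-1}{s-1}-1$ points. Both properties
follow by induction on $s+L$.
\end{proof}

The second lemma is the skew set-pair inequality \cite{Fr,Ka}. It is often
stated for sets of exactly the given sizes. Padding the sets with new
elements gives the following version.

\begin{lemma}\label{lem.pairs}
Let $(F_1,G_1),\ldots,(F_N,G_N)$ be pairs of finite sets with $d(F_t)\leq L$
and $d(G_t)\leq s$. If $F_t\cap G_t=\emptyset$ for all $t$, and
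$F_t\cap G_{t'}\neq\emptyset$ for all $t<t'$, then $N\leq\binom{s+L}{s}$.
\end{lemma}

\end{document}
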